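\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\def\R{\mathbb{R}}

\title{A short termination proof for simplicial decomposition
with vertex dropping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of a theorem of Bettiol, Buchheim, De Santis,
  and Rinaldi on robust combinatorial optimization with finitely many
  scenarios: after a random perturbation of the scenarios, simplicial
  decomposition terminates with probability one, even if all vertices
  of weight zero are dropped in every iteration. Instead of
  constructing a descent direction, we translate the objective
  function slightly towards the new vertex. The new inner
  approximation can follow this translation at no cost, while the old
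  one cannot. For generic data, such a small change does not affect
  the comparison of the two optimal values, so the new value was
  strictly smaller to begin with. The proof needs only basic linear
  programming, and it shows that perturbing the constant terms of the
  scenarios is enough.
\end{abstract}

\section{Introduction}

In robust optimization, a solution is judged by its cost in the least
favorable of a given collection of scenarios; see~\cite{bksurvey} for
a survey of the combinatorial case. Given a non-empty feasible
set~$X\subseteq\{0,1\}^n$ and a non-empty compact \emph{uncertainty
  set}~$U\subseteq\R^{n+1}$, the task is to solve
\begin{equation}\label{R}\tag{R}
  \begin{array}{l l}
    \min & f(x):=\max_{(c_0,c)\in U}\;c^\top x+c_0\\[1ex]
    \textnormal{\,s.t. }& x\in X.
  \end{array}
\end{equation}
Bettiol, Buchheim, De Santis, and Rinaldi~\cite{bbdr} do this by
branch-and-bound, with access to~$X$ only through a linear
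optimization oracle. Their lower bounds come from the relaxation
\begin{equation}\label{C}\tag{C}
  \begin{array}{l l}
    \min & f(x)\\[1ex]
    \textnormal{\,s.t. }& x\in \conv(X),
  \end{array}
\end{equation}
which they solve by \emph{simplicial decomposition}: one minimizes~$f$
over the convex hull of a subset of~$X$, asks the oracle for a further
vertex, and repeats. The method goes back to Holloway~\cite{holloway}
and von Hohenbalken~\cite{hohenbalken}, and its version for
non-differentiable functions to Bertsekas and Yu~\cite{by}.

To keep the subproblems small, one would like to drop the vertices
that have weight zero in the current minimizer. Dropping is well
understood for differentiable
objectives~\cite{hohenbalken,hearn,zhou}. For finite~$U$, however, $f$
is piecewise linear and the algorithm can cycle. The main theorem
of~\cite{bbdr}, Theorem~3 there, states that a random perturbation of
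the scenarios restores finite termination with probability one. (We
refer to the arXiv version of~\cite{bbdr} throughout.) The algorithm
was later discussed by Besan\c{c}on and Kurtz~\cite{besancon}, who
relate it to constraint generation and to the fully corrective
Frank-Wolfe method, but we know of no other proof of this theorem.

The proof in~\cite{bbdr} constructs a descent direction. It intersects
the affine hull of the new vertex set with a maximal affine subspace
along which~$f$ is differentiable. It then argues, by counting active
constraints in a basic solution, that this intersection almost surely
has positive dimension, and further that it is almost surely not
orthogonal to the current subgradient. Two lemmas, using directional
derivatives and relative interiors, turn these properties into a
feasible descent step.

In this paper, we keep the overall plan of showing that the objective
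value decreases strictly, but we need none of these steps. We only
compare optimal values, viewed as functions of the constant terms of
the scenarios. The algorithm enters through a single chain of
inequalities, and probability enters through a single null set, which
is defined without reference to any run of the algorithm.

The tools are classical. The constant terms form the right hand side
of a linear program, and perturbing the right hand side to prevent
cycling is the idea of Charnes~\cite{charnes} for the simplex method.
Vertex dropping corresponds to column dropping in generalized
programming, as studied by Murphy~\cite{murphy}. The piecewise
linearity of the optimal value in the right hand side is a textbook
fact~\cite[Section~5.2]{bt}, whose derivation we include. What we add
is the translation argument of Lemma~\ref{lem:shift}, which reduces
the theorem to this fact.

Section~\ref{sec:main} recalls the algorithm and contains the complete
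proof. Section~\ref{sec:further} gives two further applications of the
translation argument, and Section~\ref{sec:conclusion} closes the
paper.

\section{Termination of the algorithm}\label{sec:main}

In this section, $U$ consists of~$m$ scenarios~$(\tilde c_j,\bar
c_j)\in\R\times\R^n$, so that
\[
f(x)=\max_{j=1,\dots,m}\;(\bar c_j^\top x+\tilde c_j).
\]
We collect the constants in a vector~$\tilde c\in\R^m$ and the
rows~$\bar c_j^\top$ in a matrix~$C\in\R^{m\times n}$. The letters~$V$
and~$W$ always denote non-empty subsets of~$X$.

\subsection{General setting}\label{sec:setting}

The algorithm of~\cite{bbdr} calls two oracles. Oracle LIN-O receives
a vector~$c\in\R^n$ and returns a minimizer of~$c^\top x$ over~$X$.
Oracle SIM-O receives a set~$V$ and returns a convex
combination~$x^*=\sum_{v\in V}\alpha^*_v v$ together with a vector
$c^*\in\partial f(x^*)\cap(-\mathcal N_{\conv(V)}(x^*))$. In other
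words, $c^*$ is a subgradient of~$f$ in~$x^*$ with
$(c^*)^\top(x-x^*)\ge0$ for all~$x\in\conv(V)$. The subgradient
inequality at the point~$x+y$ therefore gives
\begin{equation}\label{eq:oracle}
  f(x+y)\;\ge\; f(x^*)+(c^*)^\top y
  \qquad\forall\; x\in\conv(V),\ y\in\R^n.
\end{equation}
In particular, taking~$y=0$, the point~$x^*$ minimizes~$f$
over~$\conv(V)$.

Algorithm~\texttt{SD-DROP} starts from~$V^1=\{\hat x^0\}$, for
any~$\hat x^0\in X$, and performs the following steps
for~$k=1,2,\dots$
\begin{enumerate}
\item Call SIM-O for~$V^k$ to obtain~$\alpha^k$, $x^k$, and~$c^k$.
\item Call LIN-O for~$c^k$ to obtain~$\hat x^k$.
\item If~$(c^k)^\top(\hat x^k-x^k)\ge0$, stop and return~$x^k$.
\item Otherwise, set~$V^{k+1}:=\{v\in V^k\mid\alpha^k_v>0\}\cup\{\hat x^k\}$.
\end{enumerate}
If the algorithm stops, then~$x^k$ solves~\eqref{C}, because
every~$x\in\conv(X)$ satisfies
\[
f(x)-f(x^k)\;\ge\;(c^k)^\top(x-x^k)\;\ge\;(c^k)^\top(\hat x^k-x^k)\;\ge\;0.
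\]
If it does not stop, then~$\hat x^k\notin V^k$. Without dropping, the
sets~$V^k$ would thus grow strictly and termination would be
immediate. With dropping, a set can reappear, as in the following
example from~\cite{bbdr}.

\begin{example}\label{ex:cycle}
  Let~$X=\{0,e_1,e_2\}\subseteq\R^2$ and~$f(x)=\max\{x_1-x_2,\,
  x_2-x_1\}$. For each of the sets~$\{0\}$ and~$\{0,e_1\}$, SIM-O may
  return~$x^*=0$ and~$c^*=e_1-e_2$, and the next set is~$\{0,e_2\}$.
  For the latter set, it may return~$x^*=0$ and~$c^*=e_2-e_1$, and the
  next set is~$\{0,e_1\}$.
\end{example}

\subsection{Perturbation of the scenarios}\label{sec:proof}

We consider the optimal value over~$\conv(V)$ as a function of the
constants. For~$b\in\R^m$, define
\[
\varphi_V(b):=\min_{x\in\conv(V)}\;\max_{j=1,\dots,m}\;(\bar c_j^\top x+b_j).
\]
Then~$f(x^k)=\varphi_{V^k}(\tilde c)$. Moreover, translating~$f$
amounts to changing the constants:
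\begin{equation}\label{eq:shift}
  \varphi_V(\tilde c+Cy)=\min_{x\in\conv(V)}f(x+y)\qquad\forall\; y\in\R^n.
\end{equation}
The first lemma says that every iteration makes progress for some
nearby constants. The second says that, generically, nearby constants
make no difference.

\begin{lemma}\label{lem:shift}
  If Algorithm~{\upshape\texttt{SD-DROP}} does not stop in
  iteration~$k$, then there are points~$b$ arbitrarily close
  to~$\tilde c$ with~$\varphi_{V^{k+1}}(b)<\varphi_{V^k}(b)$.
\end{lemma}
\begin{proof}
  Let~$d:=\hat x^k-x^k$, so that~$(c^k)^\top d<0$, and let~$b:=\tilde
  c-\varepsilon Cd$ with~$0<\varepsilon\le1$. By~\eqref{eq:shift},
  $\varphi_V(b)$ is the minimum of~$f(x-\varepsilon d)$
  over~$x\in\conv(V)$. The set~$\conv(V^{k+1})$ contains~$x^k$
  and~$\hat x^k$, and hence~$x^k+\varepsilon d$. Using this point on
  the left and~\eqref{eq:oracle} on the right, we get
  \begin{equation}\label{eq:chain}
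    \varphi_{V^{k+1}}(b)\;\le\; f(x^k)\;<\;
    f(x^k)-\varepsilon\,(c^k)^\top d\;\le\;\varphi_{V^k}(b).
  \end{equation}
  As~$\varepsilon$ can be arbitrarily small, the claim follows.
\end{proof}

\begin{lemma}\label{lem:generic}
  For every matrix~$C$, there is a finite union~$H\subseteq\R^m$ of
  hyperplanes such that every point outside~$H$ has a neighborhood on
  which each~$\varphi_V$ is affine and each~$\varphi_V-\varphi_W$ has
  constant sign (positive, zero, or negative).
\end{lemma}
\begin{proof}
  The value~$\varphi_V(b)$ is the minimum of~$z$ subject
  to~$\alpha\ge0$, $\sum_{v\in V}\alpha_v=1$, and $\sum_{v\in
    V}\alpha_v\bar c_j^\top v+b_j\le z$ for all~$j$. By linear
  programming duality,
  \[
  \varphi_V(b)=\max\Big\{\lambda^\top b+t\;\Big|\;
  \lambda\ge0,\ \textstyle\sum_{j=1}^m\lambda_j=1,\
  t\le\lambda^\top Cv\ \ \forall\,v\in V\Big\}.
  \]
  The feasible polyhedron on the right is independent of~$b$ and
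  contains no line, so the maximum is attained in one of its finitely
  many vertices. Thus~$\varphi_V$ is a maximum of finitely many affine
  functions of~$b$. Let~$\mathcal A$ be the finite set of all these
  functions, for all~$V$. Two distinct members of~$\mathcal A$ agree
  on a hyperplane or nowhere; let~$H$ be the union of these
  hyperplanes. In a point outside~$H$, the members of~$\mathcal A$ are
  strictly ordered by their values, and this order persists on a
  neighborhood. There, each~$\varphi_V$ coincides with one fixed
  member of~$\mathcal A$, which gives both claims.
\end{proof}

We can now prove the main result. Case~(i) is Theorem~3
of~\cite{bbdr}.

\begin{theorem}\label{th:main}
  Assume that either
  \begin{itemize}
  \item[(i)] the scenarios are perturbed by a random vector
    in~$\R^{m(n+1)}$ having a density, or
  \item[(ii)] only their constants are perturbed, by a random vector
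    in~$\R^m$ having a density.
  \end{itemize}
  Then, with probability one, every run of
  Algorithm~{\upshape\texttt{SD-DROP}} has strictly decreasing
  values~$f(x^k)$ and stops after finitely many iterations.
\end{theorem}
\begin{proof}
  Call the data~$(C,\tilde c)$ \emph{degenerate} if, for some~$V$
  and~$W$, the inequality~$\varphi_W(b)<\varphi_V(b)$ fails
  for~$b=\tilde c$ but holds for points~$b$ arbitrarily close
  to~$\tilde c$. For non-degenerate data, Lemma~\ref{lem:shift} yields
  \[
  f(x^{k+1})=\varphi_{V^{k+1}}(\tilde c)<\varphi_{V^k}(\tilde c)=f(x^k)
  \]
  whenever the algorithm does not stop in iteration~$k$. Hence none of
  the finitely many subsets of~$X$ occurs twice, and the algorithm
  stops.

  The degenerate data form a Borel set: as~$\varphi_V(b)$ is
  continuous in~$(C,b)$, failure of the inequality in~$\tilde c$ is a
  closed condition, while validity in some~$b$ with~$\|b-\tilde
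  c\|<1/r$ is an open condition for each~$r=1,2,\dots$ For fixed~$C$,
  Lemma~\ref{lem:generic} shows that degeneracy forces~$\tilde c$ into
  the null set~$H$. So the perturbed data are degenerate with
  probability zero in case~(ii) and, by Fubini's theorem, also in
  case~(i).
\end{proof}

In Example~\ref{ex:cycle}, the two alternating sets satisfy
$\varphi_{\{0,e_2\}}(b)-\varphi_{\{0,e_1\}}(b)=\frac12(b_2-b_1)$
near~$\tilde c=0$. Each step of the cycle thus makes progress on one
side of the line~$b_1=b_2$, and the cycle is possible only
because~$\tilde c$ lies on this line.

\begin{remark}
  In~\cite{bbdr}, the perturbation is required to be continuously
  distributed with full-dimensional support. We read the first
  condition in its usual sense of having a density, and we do not use
  the second. The mere absence of atoms would not suffice: adding one
  normally distributed number to both constants preserves the cycle in
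  Example~\ref{ex:cycle}, and a mixture of this perturbation with a
  standard Gaussian on~$\R^{m(n+1)}$ has full support and no atoms.
\end{remark}

\begin{remark}
  The proof uses the update rule only through~$x^k,\hat
  x^k\in\conv(V^{k+1})$, and it does not use the choice of~$V^1$. It
  therefore also covers the warmstarts and the milder dropping
  rule~{\upshape\texttt{d2}} used in the experiments of~\cite{bbdr}.
\end{remark}

\section{Further applications}\label{sec:further}

The proof of the main result is now complete. The same ingredients
also give the uniqueness of the subgradient, which is Theorem~2
of~\cite{bbdr}.

\begin{theorem}\label{th:unique}
  Under either assumption of Theorem~\ref{th:main}, with probability
  one, there is only one vector~$c^*$ that SIM-O can return for any
  given~$V$.
\end{theorem}
\begin{proof}
  Almost surely, every~$\varphi_V$ is affine near~$\tilde c$. This
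  follows from Lemma~\ref{lem:generic} and Fubini's theorem as above,
  since being affine on the ball of radius~$1/r$ around~$\tilde c$ is
  a closed condition on~$(C,\tilde c)$.
  Let~$\lambda:=\nabla\varphi_V(\tilde c)$. By~\eqref{eq:shift}
  and~\eqref{eq:oracle},
  \[
  \lambda^\top Cy=\varphi_V(\tilde c+Cy)-\varphi_V(\tilde c)\ge(c^*)^\top y
  \]
  for all~$y$ in a neighborhood of zero. Hence~$c^*=C^\top\lambda$.
\end{proof}

Next, note that the algorithm makes sense for any compact~$U$, and
that Lemma~\ref{lem:shift} only involves translations of~$f$. This
suggests using a random translation as the perturbation. In place of
Lemma~\ref{lem:generic}, we then use that a finite convex function
on~$\R^n$ is differentiable almost
everywhere~\cite[Theorem~25.5]{rockafellar}.

\begin{theorem}\label{th:general}
  Let~$U\subseteq\R^{n+1}$ be non-empty and compact, and
  let~$\xi\in\R^n$ be a random vector having a density. Replace each
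  scenario~$(c_0,c)\in U$ by~$(c_0+c^\top\xi,c)$. Then, with
  probability one, every run of Algorithm~{\upshape\texttt{SD-DROP}}
  stops after finitely many iterations.
\end{theorem}
\begin{proof}
  With~$f$ denoting the unperturbed objective, the algorithm is
  applied to~$x\mapsto f(x+\xi)$. The finitely many functions
  $\psi_V(y):=\min_{x\in\conv(V)}f(x+y)$ are finite and convex, so
  almost surely all of them are differentiable in~$\xi$. Suppose that
  the algorithm does not stop in iteration~$k$. Let~$d:=\hat x^k-x^k$,
  $W:=\{v\in V^k\mid\alpha^k_v>0\}$, and~$h:=\psi_W-\psi_{V^{k+1}}$.
  Since~$W\subseteq V^{k+1}$, we have~$h\ge0$. Since~$W\subseteq V^k$,
  the argument for~\eqref{eq:chain} gives
  \[
  h(\xi-\varepsilon d)\;\ge\;-\varepsilon\,(c^k)^\top d\;>\;0
  \qquad\forall\;\varepsilon\in(0,1].
  \]
  If~$h(\xi)=0$, then~$\xi$ minimizes~$h$ and~$\nabla h(\xi)=0$, which
  contradicts this linear growth. Hence
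  $\psi_{V^{k+1}}(\xi)<\psi_W(\xi)=\psi_{V^k}(\xi)$, where the
  equality holds because~$x^k\in\conv(W)\subseteq\conv(V^k)$. Again,
  no subset of~$X$ occurs twice.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The termination theorem of Bettiol, Buchheim, De Santis, and Rinaldi
follows from two observations: each iteration strictly improves the
optimal value for a slightly translated objective, and for almost all
constants a slight translation changes no comparison between optimal
values. The argument allows arbitrary choices by both oracles and
needs only~$m$ of the~$m(n+1)$ scenario entries to be perturbed. With
a random translation as the perturbation, it extends to all compact
uncertainty sets. Like the original proof, it assumes exact arithmetic
and bounds the number of iterations only by counting subsets of~$X$.

\end{document}
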